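\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Pad}{\mathcal{P}_{\mathrm{ad}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ic}[1]{\llbracket #1\rrbracket}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}

\title{Discretization of Parametric Convex Value Functions\\
without Loss of Convexity or Differentiability}
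\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a parameter enters the costs of a convex multistage stochastic problem in a convex and differentiable way, the optimal value is convex and differentiable in that parameter. A numerical method, however, only sees a discretized value. We ask whether the two properties can survive discretization. On a grid of states they cannot: every grid method that preserves convexity is, in the worst case, no more accurate than a grid with one node. We then construct an explicit discretization of the Bellman equations that preserves both properties exactly and runs at one parameter value at a time. For an error of order~$\eps$ per stage and a state of dimension~$d$, it uses $O(\eps^{-d/2})$ cuts and one-stage problems per stage, whatever the dimension of the parameter. This number of cuts is optimal even without a parameter. As an application, we obtain the optimal accuracy exponents of deterministic methods for optimizing the parameter.
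\end{abstract}

\section{Introduction}

An investment or a day-ahead commitment is typically followed by many operating decisions taken under uncertainty. Le Franc, Carpentier, Chancelier and De Lara~\cite{LF} model this situation as a \emph{parametric multistage stochastic optimization problem} (PMSOP), in which a parameter $p\in\RR^n$ enters the costs of a control problem with state $x\in\RR^d$. They show that the Bellman equations preserve convexity in $(x,p)$ and differentiability in~$p$, that the gradient obeys a backward induction, and that Moreau envelopes extend the method to nondifferentiable costs. Their induction runs at fixed~$p$, so it remains usable when $n$ is much larger than~$d$. In their application, $d=2$ and $n=48$.

These results concern exact value functions, whereas the computations of~\cite{LF} use grids. The difference matters. The function $p\mapsto\min_x(x-p)^2$ is constant, but restricting $x$ to a grid turns it into the squared distance to the grid, which is neither convex nor differentiable. We therefore ask: \emph{can the Bellman equations be discretized, one value of~$p$ at a time, so that the computed value is still convex and differentiable in~$p$, and at what price?}

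We prove that no grid of states can do this accurately (Theorem~\ref{th:grid}). We also prove that a suitable family of cuts can, and that its size exceeds that of the best approximation by cuts, in the worst case, only by a factor depending on~$d$ (Theorems~\ref{th:operator} and~\ref{th:dp}).

The approximation of a single convex function is classical. By the theorems of Dudley~\cite{Du} and of Bronshteyn and Ivanov~\cite{BI}, $O(\eps^{-d/2})$ affine pieces give accuracy~$\eps$. Their slopes depend on the function, so applying these theorems separately for each~$p$ does not preserve convexity in~$p$. Likewise, the parameterized max-affine approximations of~\cite{KK} are only continuous in the parameter. Applying the theorems in the variables $(x,p)$ replaces $d$ by $d+n$. A fixed grid of slopes, as in conjugate dynamic programming~\cite{KM}, preserves convexity when the intercepts are exact, but it needs order $\eps^{-d}$ slopes and loses differentiability.

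On the algorithmic side, the bounds of~\cite{La,ZS,Le} for stochastic dual dynamic programming are exponential in the state dimension, hence in~$n$ if the parameter is optimized as part of the state. The dimension-free bounds of~\cite{BG} are exponential in the horizon. One can instead regard a discretization as an inexact oracle. Even at the price $\eps^{-d/2}$ per call, the gradient and fast gradient bounds of~\cite{DGN} then give total costs $\eta^{-d/2-1}$ and $\eta^{-3d/4-1/2}$ for final accuracy~$\eta$ and smooth costs.

Our results go beyond these in two respects. $(i)$ We attain Dudley's bound, with no logarithm and no dependence on~$n$, by an operator that preserves joint convexity and differentiability. To our knowledge this is new even for convexity alone. $(ii)$ Accelerated methods then apply without accumulation of errors. The costs become $\eta^{-d/2-1/2}$ for smooth problems and $\eta^{-d/2-1}$ for Lipschitz problems, up to logarithms, and both exponents are optimal for deterministic methods.

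We borrow three ideas. Counting large cells in one space and small cells in the dual space, with tolerances that peak at the middle volume, comes from the work of Arya, Arya, da Fonseca and Mount~\cite{AAFM} on a single convex body. Their cells are chosen for the body at hand, whereas ours are fixed in advance and select themselves through penalties. Quadratic smoothing of a maximum is taken from~\cite{Ne} and was used in dynamic programming in~\cite{MB}. Our complexity lower bound adapts the resisting oracle of Woodworth and Srebro~\cite{WS}.

We proceed in four steps. In Sect.~\ref{sec:problem}, we state the problem and rule out grids. In Sect.~\ref{sec:operator}, we construct the approximation operator. In Sect.~\ref{sec:dp}, we insert it in the Bellman equations. In Sect.~\ref{sec:method}, we optimize the parameter.

\subsubsection*{Background Notions and Notations}

\noindent\textit{Sets.} We write $\ic{i,j}=\{i,\dots,j\}$. The Euclidean norm is $|\cdot|$, and $\BB$ is the closed Euclidean unit ball of~$\RR^d$. The unit ball of $\|\cdot\|_1$ in $\RR^d$ is~$\Diamond$, with vertices $\pm e_1,\dots,\pm e_d$. Random variables are in bold.

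\noindent\textit{Functions.} A convex function $h:\RR^n\to\RR$ is \emph{$\beta$-smooth} if it has a $\beta$-Lipschitz gradient or, equivalently, if $\frac\beta2|\cdot|^2-h$ is convex. We set $r_+=\max(r,0)$.

\noindent\textit{Constants.} The letters $c$ and $C$ denote positive constants that depend only on~$d$ and may change from line to line.

\section{Parametric Value Functions and Grid Methods}
\label{sec:problem}

We recall the framework of~\cite{LF} in \S\ref{sec:formulation}, and we show in \S\ref{sec:grid} that grids do not respect it.

\subsection{Problem Formulation}
\label{sec:formulation}

Given a horizon $T\ge1$, the goal is to minimize, over a compact convex set $\Pad\subset\RR^n$,
\[
\Phi(p)=\inf\ \EE\Big[\sum_{t=0}^{T-1}L_t(\bX_t,\bU_t,\bW_{t+1},p)+K(\bX_T,p)\Big].
\]
Here $\bX_0=x_0$, $\bX_{t+1}=f_t(\bX_t,\bU_t,\bW_{t+1})$, $(\bX_t,\bU_t)\in Y_t$, and $\bU_t$ is a function of $\bW_1,\dots,\bW_t$. The \emph{parametric value functions} are $V_T=K$ and $V_t=\cB_t[V_{t+1}]$, where
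\[
\cB_t[\varphi](x,p)=\min_{u:\,(x,u)\in Y_t}\EE\big[L_t(x,u,\bW_{t+1},p)+\varphi\big(f_t(x,u,\bW_{t+1}),p\big)\big].
\]

\begin{definition}[$\Gamma$, $\Theta$, $\Theta_\beta$]
For a nonempty compact convex set~$Y$, let $\Gamma[Y]$ be the set of lower semicontinuous convex functions $F:Y\times\RR^n\to\RR$. Let $\Theta[Y]$ (resp.\ $\Theta_\beta[Y]$) consist of those for which every $F(y,\cdot)$ is differentiable (resp.\ $\beta$-smooth).
\end{definition}

\begin{assumption}[discrete white noise]
\label{as:noise}
The variables $\bW_t$ are independent and finitely supported.
\end{assumption}

\begin{assumption}[convex Lipschitz problem]
\label{as:convex}
The sets $Y_t$ are compact and convex, with projections $X_t\subset\BB$ on the state space, and $x_0\in X_0$. The set $X_T\subset\BB$ is compact and convex. For all $t$ and all noise values~$w$,
\begin{enumerate}
\item $f_t(\cdot,\cdot,w)$ is affine and maps $Y_t$ into $X_{t+1}$;
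\item $L_t(\cdot,\cdot,w,\cdot)\in\Gamma[Y_t]$ and $K\in\Gamma[X_T]$;
\item $V_t(\cdot,p)$ is $1$-Lipschitz on $X_t$ for every $p\in\RR^n$.
\end{enumerate}
\end{assumption}

\begin{assumption}[parametric differentiability]
\label{as:diff}
The costs belong to $\Theta[Y_t]$ and $\Theta[X_T]$.
\end{assumption}

The unit radius and the unit Lipschitz constant are obtained by rescaling states and costs. Under Assumption~\ref{as:noise}, we have $\Phi=V_0(x_0,\cdot)$. We shall use the following form of the marginal rule of \cite[Theorem~3.4]{LF}.

\begin{lemma}
\label{le:marginal}
Let $Q\in\Gamma[Y]$ and $V(x,p)=\min\{Q(x,u,p):(x,u)\in Y\}$, for $x$ in the projection~$X$ of~$Y$. Then $V\in\Gamma[X]$. If $Q\in\Theta[Y]$, then $V\in\Theta[X]$ and $\nabla_pV(x,p)=\nabla_pQ(x,u^\star,p)$ for any minimizer~$u^\star$. If $Q\in\Theta_\beta[Y]$, then $V\in\Theta_\beta[X]$.
\end{lemma}

\begin{proof}
The first claim is standard, as $Y$ is compact. The others hold because the finite convex function $V(x,\cdot)$ is touched from above at~$p$ by $Q(x,u^\star,\cdot)$.
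\end{proof}

\subsection{No Grid of States Preserves Convexity}
\label{sec:grid}

Take $T=d=n=1$, $x_1=u_0\in[-1,1]$ and $L_0=0$. Let $\mathcal K$ be the set of final costs $K\in\Theta_1[[-1,1]]$ that are $1$-Lipschitz in~$x$. The value is $\Phi_K(p)=\min_xK(x,p)$. A \emph{grid method} consists of distinct nodes $\xi_1,\dots,\xi_N\in[-1,1]$ and an arbitrary map $\mathcal R:\RR^{2N}\to\RR$, and it returns
\[
\widehat\Phi_K(p)=\mathcal R\Big(\big(K(\xi_i,p),\nabla_pK(\xi_i,p)\big)_{i\in\ic{1,N}}\Big).
\]
This allows any interpolation, any treatment of the controls and any smoothing of the minimum.

\begin{theorem}
\label{th:grid}
If a grid method returns a convex function $\widehat\Phi_K$ for every $K\in\mathcal K$, then
\[
E:=\sup_{K\in\mathcal K}|\widehat\Phi_K(0)-\Phi_K(0)|\ge\tfrac12 .
\]
The one-node method $\widehat\Phi_K(p)=K(0,p)-\frac12$ attains this bound.
\end{theorem}

\begin{proof}
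Let $\kappa\in\,]0,1[$, let $\Delta\in\,]0,1]$ be at most the distance between any two nodes, and set $\rho=\kappa\Delta^2/8$ and $h_\lambda(x)=\lambda x+\kappa x^2/2$. For $|\lambda|\le1-\kappa$, define
\[
K_\lambda(x,p)=\frac12\int_{p-1}^{p+1}\max_i\Big[h_\lambda(x)-\frac\kappa2(x-\xi_i)^2+\rho\,\xi_iq\Big]\,dq .
\]
Each bracket is affine in $(x,q)$, with slopes bounded by $1$ and~$\rho$. Hence $K_\lambda$ is convex, $1$-Lipschitz in~$x$ and $\rho$-smooth in~$p$, so that $K_\lambda\in\mathcal K$. For $x=\xi_i$ and $|q|\le2$, the $i$-th bracket is the largest. Thus $K_\lambda(\xi_i,p)=h_{\lambda+\rho p}(\xi_i)$ for $|p|<1$, and for such~$p$,
\[
\widehat\Phi_{K_\lambda}(p)=\varphi(\lambda+\rho p),\qquad\text{where }\varphi(\lambda)=\mathcal R\big((h_\lambda(\xi_i),\rho\,\xi_i)_i\big).
\]
So $\varphi$ is convex near each point of $[\kappa-1,1-\kappa]$, and therefore on this interval. Since $|K_\lambda(x,0)-\lambda x|\le2\kappa$, we have $\big|\varphi(\lambda)+|\lambda|\big|\le E+2\kappa$. Convexity gives
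\[
-E-2\kappa\le\varphi(0)\le\tfrac12\big(\varphi(\kappa-1)+\varphi(1-\kappa)\big)\le-1+E+3\kappa ,
\]
and we let $\kappa\to0$. The last claim follows from $0\le K(0,p)-\Phi_K(p)\le1$.
\end{proof}

\section{An Optimal Approximation Operator Preserving Convexity and Differentiability}
\label{sec:operator}

A cut with a prescribed slope has an intercept that is convex and differentiable in~$p$, by Lemma~\ref{le:marginal}. The difficulty is that the slopes must be fixed before the function is known, and yet few of them may be used. We average cuts over cells of slopes of all shapes and sizes, and we penalize small cells. Then only cells that match the local shape of the function are competitive.
\begin{itemize}
\item In \S\ref{sec:def}, we define the operator and state its properties.
\item In \S\ref{sec:shape}, we describe the competitive cells.
\item In \S\ref{sec:count}, we count them and show how to find them.
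\item In \S\ref{sec:smooth}, we bound the curvature in the parameter.
\end{itemize}

\subsection{Definition and Main Result}
\label{sec:def}

A \emph{cell} is an affine map of $\RR^d$ of the form
\[
a(y)=D(Uy+m)=:s_a+B_ay ,
\]
where $D$ is diagonal with entries in $2^\ZZ$, $U$ is an upper triangular integer matrix with unit diagonal, and $m\in\ZZ^d$. Its \emph{volume} is $v_a=\det B_a$ and its \emph{level} is $\ell_a=\log(1/v_a)$. Cells $a,b$ are \emph{$R$-close} if $b(\Diamond)\subset a(R\Diamond)$ and $a(\Diamond)\subset b(R\Diamond)$.

\begin{lemma}
\label{le:cells}
There is $c_0=c_0(d)\in\,]0,1]$ such that the following hold.
\begin{enumerate}
\item For each invertible affine map $\gamma(y)=s+By$, some cell~$b$ satisfies $b(\Diamond)\subset\gamma(\Diamond)$ and $v_b\ge c_0|\det B|$.
\item The number of cells $R$-close to a given cell is bounded in terms of $d$ and~$R$.
\item If $b(\Diamond)\subset a(R\Diamond)$ and $v_b\ge v_a/R$, then $a,b$ are $R'$-close, with $R'=R'(d,R)$.
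\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1.} For $r>0$, write $rB$ as an upper triangular matrix with positive diagonal times an orthogonal matrix~$Q$. This gives $rB=DPSQ$, with $D$ as above, $P$ upper triangular with unit diagonal, and $S$ diagonal with entries in $[1,2[$. Integer column operations give $U$ as above such that $P^{-1}U$ has entries in $[-1,1]$. Choose $m\in\ZZ^d$ such that $y_0=U^{-1}(m-D^{-1}s)\in[-1,1]^d$. The cell $b(y)=D(Uy+m)$ satisfies
\[
\gamma^{-1}(b(y))=r\,Q^{-1}S^{-1}(P^{-1}U)(y+y_0).
\]
For $r=r(d)$ small, this map sends $\Diamond$ into~$\Diamond$. Its determinant has modulus at least $(r/2)^d$.

\emph{2.} If $b$ is $R$-close to~$a$, then $a^{-1}\circ b$ and its inverse have bounded coefficients. The diagonal of its linear part is $D_a^{-1}D_b$, which leaves boundedly many choices for~$D_b$. If two such cells $b,b'$ have the same~$D$, then $b^{-1}\circ b'$ has bounded integer coefficients.

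\emph{3.} Apply Cramer's rule to $a^{-1}\circ b$.
\end{proof}

Let $\cC$ be the set of cells with $a(\Diamond)\subset\BB$. Their levels are nonnegative, by Hadamard's inequality. By items 2 and~3, applied with the identity cell, only finitely many have a level below a given bound.

Fix $\eps\in\,]0,e^{-2}]$ and set $\ell_*=\frac d2\log(1/\eps)\ge1$. With the constant $\alpha=\alpha(d)\le\frac1{2d}$ of Lemma~\ref{le:stable} below, define
\[
\delta(\ell)=\eps\max\big\{e^{-\alpha|\ell-\ell_*|},\,1/\ell_*\big\},\qquad\theta(\ell)=\int_0^\ell\delta .
\]
A cell has \emph{tolerance} $\delta_a=\delta(\ell_a)$ and \emph{penalty} $\theta_a=\theta(\ell_a)$. For $\ell,\ell'\ge0$,
\begin{equation}
\label{eq:delta}
\frac\eps{\ell_*}\le\delta(\ell)\le\eps,\qquad
\delta(\ell')\le e^{\alpha|\ell-\ell'|}\delta(\ell),\qquad
\frac{\eps\ell}{\ell_*}\le\theta(\ell)\le\eps\Big(\frac2\alpha+\frac\ell{\ell_*}\Big).
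\end{equation}

Let $X\subset\BB$ and $F\in\Gamma[X]$. The \emph{tilted problem} with slope~$s$ is
\begin{equation}
\label{eq:tilt}
F^\flat(s,p)=\min_{x\in X}\ F(x,p)-\langle s,x\rangle .
\end{equation}
By the minimax theorem,
\begin{equation}
\label{eq:bar}
\bar F(x,p):=\max_{s\in\BB}\ \langle s,x\rangle+F^\flat(s,p)=\min_{x'\in X}\ F(x',p)+|x-x'| .
\end{equation}
Thus $\bar F\le F$ on $X\times\RR^n$, with equality if $F$ is $1$-Lipschitz in~$x$. The \emph{cut} of $a\in\cC$ is
\begin{equation}
\label{eq:cut}
z_a(x,p)=\langle s_a,x\rangle+\frac1{2d}\sum_{j,\pm}F^\flat\big(a(\pm e_j),p\big)-\theta_a .
\end{equation}
The operator is a smoothed maximum of these cuts:
\begin{equation}
\label{eq:A}
\cA[F]=\max_{\pi}\sum_{a\in\cC}\Big(\pi_az_a-\frac{\delta_a}2\pi_a^2\Big)
=\min_{\tau\in\RR}\Big\{\tau+\sum_{a\in\cC}\frac{(z_a-\tau)_+^2}{2\delta_a}\Big\},
\end{equation}
where $\pi$ ranges over finitely supported probability vectors. The two expressions agree, and are attained at the unique $\tau$ for which the numbers $\pi_a=(z_a-\tau)_+/\delta_a$ sum to one. We call $a$ \emph{active} at $(x,p)$ if $z_a\ge\tau$. Since $\pi_b\le1$, an active cell satisfies
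\begin{equation}
\label{eq:active}
z_a\ge\tau\ge z_b-\delta_b,\qquad\forall b\in\cC .
\end{equation}
As $z_a\le\bar F-\theta_a$, only finitely many cells satisfy $z_a\ge\tau-1$ somewhere on a given bounded set. So \eqref{eq:A} is locally a finite expression. Note that $\cA[F](\cdot,p)$ depends on $F(\cdot,p)$ only.

\begin{theorem}
\label{th:operator}
There is $C=C(d)$ such that the following hold for all $n$, $\eps$, $X$ and $F\in\Gamma[X]$.
\begin{enumerate}
\item \emph{(Structure.)} $\cA[F]\in\Gamma[\BB]$. If $F\in\Theta[X]$, then $\cA[F]\in\Theta[\BB]$ and $\nabla_p\cA[F]=\sum_a\pi_a\nabla_pz_a$.
\item \emph{(Accuracy.)} $\bar F-C\eps\le\cA[F]\le\max_az_a\le\bar F$ on $\BB\times\RR^n$.
\item \emph{(Size.)} For each~$p$, at most $C$ cells are active at any $x\in\BB$. A list of at most $C\eps^{-d/2}$ cuts, containing all those active somewhere in~$\BB$, can be computed by solving at most $C\eps^{-d/2}$ tilted problems at this~$p$.
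\item \emph{(Smoothness.)} If $F\in\Theta_\beta[X]$, then $\cA[F]\in\Theta_{C\beta}[\BB]$.
\end{enumerate}
\end{theorem}

A largest cut is always active, so $\max_az_a$ gives a parametric form of Dudley's theorem.

\begin{corollary}
Every $F\in\Gamma[\BB]$ that is $1$-Lipschitz in~$x$ is within~$\eps$ of a jointly convex function whose restriction to each $\BB\times\{p\}$ is a maximum of at most $C\eps^{-d/2}$ affine functions. The constant does not depend on~$n$.
\end{corollary}

\begin{remark}
The order $\eps^{-d/2}$ is optimal. If a maximum of affine functions is within~$\eps$ of $|x|^2/2$ on~$\BB$, each piece has diameter at most $4\sqrt\eps$. The same bound applies to smoothed maxima as in~\eqref{eq:A}, which are within $\eps/2$ of the maximum. By contrast, one set of slopes serving all functions must have at least $c\eps^{-d}$ elements, since approximating $\langle s,\cdot\rangle$ requires a slope within $2\eps$ of~$s$.
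\end{remark}

For the proofs, fix~$p$ and define, for $x\in\RR^d$,
\[
\psi_x(s)=\bar F(x,p)-\langle s,x\rangle-F^\flat(s,p)\ \text{ if }s\in\BB,\qquad\psi_x(s)=+\infty\ \text{ otherwise}.
\]
This function is convex, has minimum~$0$, and is $2$-Lipschitz on $\BB$ when $x\in\BB$. Moreover,
\[
z_a(x,p)=\bar F(x,p)-J_x(a),\qquad J_x(a):=\frac1{2d}\sum_{j,\pm}\psi_x\big(a(\pm e_j)\big)+\theta_a\ge0 .
\]

\begin{proof}[Proof of items 1 and 2 of Theorem~\ref{th:operator}]
By Lemma~\ref{le:marginal}, each $z_a$ is jointly convex, and it is differentiable in~$p$ if $F\in\Theta[X]$. Locally, \eqref{eq:A} is a convex nondecreasing function of finitely many~$z_a$. That function is differentiable with gradient~$\pi$, because the maximizer is unique. This proves item~1.

The upper bounds in item~2 follow from $J_x\ge0$. Let $x\in\BB$ and $\psi_x(s^\star)=0$. Lemma~\ref{le:cells} gives $b\in\cC$ with $b(\Diamond)\subset(1-\eps)s^\star+\eps\Diamond$ and $\ell_b\le2\ell_*+\log(1/c_0)$. Then $\psi_x\le4\eps$ on $b(\Diamond)$, and \eqref{eq:delta} yields
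\begin{equation}
\label{eq:start}
J_x(b)\le C\eps .
\end{equation}
We conclude with $\cA[F]\ge z_b-\delta_b/2$.
\end{proof}

\subsection{The Shape of Competitive Cells}
\label{sec:shape}

Given a constant~$R_0$, we call $a\in\cC$ \emph{stable at~$x$} if $J_x(a)\le J_x(b)+\delta_b$ for every $b\in\cC$ that is $R_0$-close to~$a$. Active cells are stable, by~\eqref{eq:active}. The next lemma shows that, for a stable cell, $a(\Diamond)$ is comparable to a sublevel set of~$\psi_x$.

\begin{lemma}
\label{le:stable}
There are $\alpha\in\,]0,\frac1{2d}]$, $R_0$ and $\Lambda\ge1$, depending only on~$d$, such that every cell~$a$ stable at~$x$ satisfies
\begin{subequations}
\label{eq:shape}
\begin{align}
\psi_x(a(y))&\le\Lambda\delta_a,&&\forall y\in\Diamond,\label{eq:upper}\\
\psi_x(a(y))&\ge\big(\|y\|_1/\Lambda-1\big)\delta_a,&&\forall y\in\RR^d.\label{eq:lower}
\end{align}
\end{subequations}
\end{lemma}

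\begin{proof}
Define successively
\[
\lambda_1=\log\frac{(4d)^d}{c_0},\quad C_1=8d(\lambda_1+1),\quad\lambda_2=2C_1+5,\quad
r=\frac{d\,3^de^{\lambda_2}}{c_0},\quad\alpha=\frac{\log2}{d\log r},
\]
and take $R_0=R'(d,r)$ from Lemma~\ref{le:cells}. Write $\phi=\psi_x\circ a$. By~\eqref{eq:delta}, we have $\delta_a/2\le\delta(\ell)\le2\delta_a$ whenever $|\ell-\ell_a|\le d\log r$. Both cells~$b$ built below are $R_0$-close to~$a$.

$\bullet$ First, we compare $a$ with a smaller cell. Let $y_0$ minimize $\phi$ on~$\Diamond$, and let $M=\max_\Diamond\phi-\phi(y_0)$. On $\Diamond'=(1-\frac1{4d})y_0+\frac1{4d}\Diamond$, convexity gives $\phi\le\phi(y_0)+\frac M{4d}$. Lemma~\ref{le:cells} gives $b\in\cC$ with $b(\Diamond)\subset a(\Diamond')$ and $0\le\ell_b-\ell_a\le\lambda_1$. The maximum of $\phi$ on $\Diamond$ is attained at a vertex, so $J_x(a)\ge\phi(y_0)+\frac M{2d}+\theta_a$. Stability then gives
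\[
\frac M{4d}\le\theta_b-\theta_a+\delta_b\le2(\lambda_1+1)\delta_a .
\]
Hence $\phi\le\phi(0)+C_1\delta_a$ on~$\Diamond$.

$\bullet$ Second, we compare $a$ with a larger cell. Suppose that $\|y\|_1=r$ and $\phi(y)\le\phi(0)+\delta_a$. Then $\phi\le\phi(0)+C_1\delta_a$ on $H=\operatorname{conv}(\Diamond\cup\{y\})\subset r\Diamond$, and in particular $a(H)\subset\BB$. Choose $j$ with $|y_j|\ge r/d$. The affine map
\[
\zeta\mapsto\tfrac13\Big(y+\zeta_jy+\sum_{i\ne j}\zeta_ie_i\Big)
\]
sends $\Diamond$ into~$H$ and has determinant $3^{-d}y_j$. So there is $b\in\cC$ with $b(\Diamond)\subset a(H)$ and $\lambda_2\le\ell_a-\ell_b\le d\log r$. By Jensen's inequality, $J_x(a)\ge\phi(0)+\theta_a$. Stability now gives
\[
\tfrac12\lambda_2\delta_a\le\theta_a-\theta_b\le C_1\delta_a+\delta_b\le(C_1+2)\delta_a ,
\]
which contradicts the choice of~$\lambda_2$.

$\bullet$ Third, we conclude. By the second step and convexity, $\phi(y)\ge\phi(0)+\delta_a\|y\|_1/r$ whenever $\|y\|_1\ge r$. As $\phi\ge0$, this proves~\eqref{eq:lower} for any $\Lambda\ge r$. It also shows that a zero $y^\star$ of $\phi$ lies in~$r\Diamond$. Convexity between $y^\star$ and $-y^\star/r\in\Diamond$ gives $\phi(0)\le\frac r{1+r}(\phi(0)+C_1\delta_a)$, that is, $\phi(0)\le rC_1\delta_a$. Thus \eqref{eq:upper} holds with $\Lambda=(r+1)C_1$.
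\end{proof}

We say that $a\in\cC$ \emph{fits} a function $\psi:\RR^d\to\,]-\infty,+\infty]$ if, with $M=3\Lambda$,
\begin{itemize}
\item $\psi\le M\delta_a$ on $s+\frac12B_a\Diamond$, for some $s\in a(\Diamond)$, and
\item $\psi(a(y))\ge(\|y\|_1/M-M)\delta_a$ for all $y\in\RR^d$.
\end{itemize}
In particular, a cell stable at $x$ fits~$\psi_x$.

\begin{lemma}
\label{le:fit}
Two cells that fit the same function are $R_1$-close, with $R_1=100M^4$. Consequently, at most $C$ cells fit a given function.
\end{lemma}

\begin{proof}
Let $a,b$ fit~$\psi$, and set $\rho=\max(v_a/v_b,v_b/v_a)^{1/(2d)}\ge1$. By~\eqref{eq:delta}, $\delta_b\le\rho\delta_a$. Hence, for some $s\in b(\Diamond)$,
\[
s+\tfrac12B_b\Diamond\subset\{\psi\le M\rho\delta_a\}\subset a(2M^2\rho\Diamond).
\]
Taking differences gives $B_b\Diamond\subset4M^2\rho B_a\Diamond$. Therefore $b(\Diamond)\subset s+2B_b\Diamond\subset a(10M^2\rho\Diamond)$. The same holds with $a$ and $b$ exchanged. Comparing volumes, we get $\rho^{2d}\le(10M^2\rho)^d$, so $\rho\le10M^2$. The last claim follows from Lemma~\ref{le:cells}.
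\end{proof}

\subsection{Counting and Finding the Cuts}
\label{sec:count}

Let $\cL$ be the set of cells that are stable at some point of~$\BB$.

\begin{proposition}
\label{pr:count}
The set $\cL$ has at most $C\eps^{-d/2}$ elements.
\end{proposition}

\begin{proof}
For each $a\in\cL$, choose $x_a\in\BB$ at which $a$ is stable.

$\bullet$ First, we pack the space of slopes. For $s\in\BB$, the function
\[
\psi^s(s')=\psi_x(s')+\psi_x(2s-s')-2\psi_x(s)
\]
does not depend on~$x$. Suppose that $s\in a(\frac12\Diamond)$, and take $x=x_a$. By~\eqref{eq:upper}, $\psi^s\le2\Lambda\delta_a$ on $s+\frac12B_a\Diamond$, and $\psi^s\ge\psi_{x_a}-2\Lambda\delta_a$ everywhere. With~\eqref{eq:lower}, this shows that $a$ fits~$\psi^s$. By Lemma~\ref{le:fit}, the sets $a(\frac12\Diamond)\subset\BB$, $a\in\cL$, cover each point at most $C$ times. Hence
\begin{equation}
\label{eq:pack1}
\sum_{a\in\cL}v_a\le C .
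\end{equation}

$\bullet$ Second, we pack the space of states with the sets
\[
Z_a=\big\{x_a+\delta_aB_a^{-\top}\zeta:\ \|\zeta\|_\infty\le1/(2\Lambda)\big\}.
\]
For $x\in Z_a$ with coordinate~$\zeta$, we have $\psi_x\circ a=\chi-\min\chi$, where $\chi(y)=\psi_{x_a}(a(y))-\delta_a\langle\zeta,y\rangle$. By~\eqref{eq:shape},
\[
\chi(y)\ge\Big(\frac{\|y\|_1}{2\Lambda}-1\Big)\delta_a,\qquad
\chi\le(\Lambda+1)\delta_a\text{ on }\Diamond,\qquad-\delta_a\le\min\chi\le\Lambda\delta_a .
\]
So $a$ fits~$\psi_x$, and the sets $Z_a$ cover each point at most $C$ times.

These sets are also uniformly bounded. If $\psi_{x_a}(s^\star)=0$, then $\psi_{x_a}\le4\delta_a$ on the ball $(1-\delta_a)s^\star+\delta_a\BB$. By~\eqref{eq:lower}, this ball lies in $a(5\Lambda\Diamond)$. Taking differences gives $\delta_aB_a^{-1}\BB\subset5\Lambda\Diamond$. By duality, $|\delta_aB_a^{-\top}\zeta|\le5\Lambda\|\zeta\|_\infty$, so $Z_a\subset4\BB$. The volume of $Z_a$ is $\Lambda^{-d}\delta_a^d/v_a$, and hence
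\begin{equation}
\label{eq:pack2}
\sum_{a\in\cL}\delta_a^d/v_a\le C .
\end{equation}

$\bullet$ Third, every cell contributes at least $\eps^{d/2}$ to \eqref{eq:pack1} or to~\eqref{eq:pack2}. If $\ell_a\le\ell_*$, then $v_a\ge\eps^{d/2}$. Otherwise, $\delta_a^d/v_a\ge\eps^de^{\ell_a-\alpha d(\ell_a-\ell_*)}\ge\eps^de^{\ell_*}=\eps^{d/2}$.
\end{proof}

\begin{proof}[Proof of item 3 of Theorem~\ref{th:operator}]
Cells active at $x\in\BB$ belong to~$\cL$ and fit~$\psi_x$, so there are at most $C$ of them. It remains to compute~$\cL$.

Let $P_a$ be the set of $x\in\BB$ at which $a$ is stable. It is defined by at most $C$ affine inequalities $z_a(x,p)\ge z_b(x,p)-\delta_b$. Thus $C$ tilted problems suffice to decide whether $a\in\cL$. The finitely many closed sets $P_a$, $a\in\cL$, cover the connected set~$\BB$, and $P_a\cap P_b\ne\emptyset$ implies that $a,b$ are $R_1$-close. So $\cL$ is connected in the graph of $R_1$-closeness, whose degree is at most~$C$. A graph search started from one element finds all of $\cL$ with $C|\cL|$ tilted problems.

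To find a first element, solve \eqref{eq:tilt} with $s=0$ and let $x$ be a minimizer. Then $\psi_x(0)=0$, so we know a cell satisfying~\eqref{eq:start}. As long as the current cell is not stable at~$x$, move to an $R_0$-close cell that violates the stability inequality. Each move lowers $J_x\ge0$ by at least $\eps/\ell_*$. We therefore reach a stable cell after at most $C\ell_*\le C\eps^{-d/2}$ moves.
\end{proof}

\subsection{Smoothness with Respect to the Parameter}
\label{sec:smooth}

Smoothing a maximum at scale $\delta$ usually creates curvature of order $1/\delta$. This does not happen in the variable~$p$, because active cuts have nearly equal gradients.

\begin{lemma}
\label{le:smooth}
Let $F\in\Theta_\beta[X]$ and $x\in\BB$. Let $g$ be a $\beta'$-smooth convex function with $g-E\le\bar F(x,\cdot)\le g$ on~$\RR^n$. Then $\cA[F](x,\cdot)$ is $\beta''$-smooth, with $\beta''=\beta+C\beta'(1+E\ell_*/\eps)$.
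\end{lemma}

\begin{proof}
We drop $x$ from the notation and set $h=\cA[F](x,\cdot)$. Fix~$p$, with active set~$I$ and optimal $\tau,\pi$ in~\eqref{eq:A}. For $a\in I$, the convex function $z_a+\theta_a$ lies below~$g$. By~\eqref{eq:upper}, the gap at $p$ is at most $E+\Lambda\delta_a$. So, for all~$q$,
\[
\langle\nabla z_a(p)-\nabla g(p),q\rangle\le E+\Lambda\delta_a+\tfrac{\beta'}2|q|^2 .
\]
Optimizing over $q$ gives
\begin{equation}
\label{eq:close}
|\nabla z_a(p)-\nabla g(p)|^2\le2\beta'(E+\Lambda\delta_a).
\end{equation}
To bound $h(p+q)$, use the value $\tau+\langle\nabla g(p),q\rangle$ in the minimum in~\eqref{eq:A}. For small~$q$, cells outside $I$ contribute nothing. With $r_a=z_a(p+q)-z_a(p)-\langle\nabla g(p),q\rangle$, expanding the squares gives
\[
h(p+q)\le h(p)+\sum_{a\in I}\pi_a\big(z_a(p+q)-z_a(p)\big)+\sum_{a\in I}\frac{r_a^2}{2\delta_a}.
\]
Each $z_a$ is $\beta$-smooth, by Lemma~\ref{le:marginal}. Adding the inequalities for $q$ and $-q$, we obtain
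\[
\limsup_{q\to0}\frac{h(p+q)+h(p-q)-2h(p)}{|q|^2}\le\beta+\sum_{a\in I}\frac{|\nabla z_a(p)-\nabla g(p)|^2}{\delta_a}\le\beta'' ,
\]
where we used \eqref{eq:close}, $|I|\le C$ and $\delta_a\ge\eps/\ell_*$. By Schwarz's criterion, a continuous function of one variable whose upper symmetric second derivative is everywhere nonnegative is convex. Hence $\frac{\beta''}2|\cdot|^2-h$ is convex on every line.
\end{proof}

Item~4 of Theorem~\ref{th:operator} is the case $g=\bar F(x,\cdot)$ and $E=0$, since this function is $\beta$-smooth by \eqref{eq:bar} and Lemma~\ref{le:marginal}. This completes the proof of the theorem.

\section{Discretized Value Functions and Their Gradients}
\label{sec:dp}

We now apply the operator after each Bellman step:
\begin{equation}
\label{eq:scheme}
F_T=K,\qquad\widehat V_t=\cA[F_t],\qquad F_t=\cB_t[\widehat V_{t+1}],\qquad\widehat\Phi=\widehat V_0(x_0,\cdot).
\end{equation}
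For $t<T$, the tilted problem is the convex \emph{one-stage problem}
\begin{equation}
\label{eq:stage}
F_t^\flat(s,p)=\min_{(x,u)\in Y_t}\EE\Big[L_t(x,u,\bW_{t+1},p)+\widehat V_{t+1}\big(f_t(x,u,\bW_{t+1}),p\big)\Big]-\langle s,x\rangle ,
\end{equation}
in which $p$ is fixed. We use the same name for the tilted problem of~$K$.

\begin{theorem}
\label{th:dp}
Under Assumptions \ref{as:noise} and~\ref{as:convex}, the functions $\widehat V_t$ are jointly convex, and
\begin{equation}
\label{eq:error}
V_t-C(T-t+1)\eps\le\widehat V_t\le V_t\quad\text{on }X_t\times\RR^n .
\end{equation}
For each~$p$, each $\widehat V_t(\cdot,p)$ is given on $\BB$ by at most $C\eps^{-d/2}$ cuts, which are computed by solving at most $C\eps^{-d/2}$ one-stage problems. Moreover, the following hold.
\begin{enumerate}
\item Under Assumption~\ref{as:diff}, the $\widehat V_t$ are differentiable in~$p$, and their exact gradients follow from the backward induction
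\begin{align*}
\nabla_p\widehat V_t(x,p)&=\sum_a\frac{\pi_a}{2d}\sum_{j,\pm}\nabla_pF_t^\flat\big(a(\pm e_j),p\big),\\
\nabla_pF_t^\flat(s,p)&=\EE\Big[\nabla_pL_t(x^\star,u^\star,\bW_{t+1},p)+\nabla_p\widehat V_{t+1}\big(f_t(x^\star,u^\star,\bW_{t+1}),p\big)\Big],
\end{align*}
with $\nabla_pF_T^\flat(s,p)=\nabla_pK(x^\star,p)$. Here $\pi$ is the maximizer in~\eqref{eq:A}, and $(x^\star,u^\star)$ is any solution of the one-stage problem.
\item Suppose that the cost at stage $t\in\ic{0,T}$ is $\beta_t$-smooth in~$p$, and let $\beta=\sum_t\beta_t$. Then $\widehat\Phi$ is $\widehat\beta$-smooth, with
\[
\widehat\beta=\beta\min\big\{C^{T+1},\ C\,T^2\log(1/\eps)\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Convexity, the counts and item~1 follow by applying Lemma~\ref{le:marginal} and Theorem~\ref{th:operator} alternately, backward in time.

Next, suppose that $V_t-E_t\le F_t\le V_t$ on $X_t\times\RR^n$, as is the case for $t=T$ with $E_T=0$. Since $V_t$ is $1$-Lipschitz in~$x$, formula~\eqref{eq:bar} gives
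\begin{equation}
\label{eq:sandwich}
V_t-E_t\le\bar F_t\le F_t\le V_t\quad\text{on }X_t\times\RR^n .
\end{equation}
By Theorem~\ref{th:operator}, $V_t-E_t-C\eps\le\widehat V_t\le V_t$ there. The operator $\cB_{t-1}$ is monotone and commutes with the addition of constants, so we can take $E_{t-1}=E_t+C\eps$. This proves~\eqref{eq:error}.

Finally, let $\widehat\beta_t$ be the least constant such that $\widehat V_t\in\Theta_{\widehat\beta_t}[X_t]$, and set $\widehat\beta_{T+1}=0$. Then $F_t$ is $(\beta_t+\widehat\beta_{t+1})$-smooth in~$p$, and Theorem~\ref{th:operator} gives $\widehat\beta_t\le C(\beta_t+\widehat\beta_{t+1})$. This yields the first bound. For the second, \eqref{eq:sandwich} lets us apply Lemma~\ref{le:smooth} with the $\beta$-smooth function $g=V_t(x,\cdot)$ and $E=E_t\le CT\eps$. We get $\widehat\beta_t\le\beta_t+\widehat\beta_{t+1}+C\beta T\ell_*$, and we sum over~$t$.
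\end{proof}

\section{A First-Order Method with Optimal Deterministic Rate}
\label{sec:method}

Since $\widehat\Phi$ is a fixed smooth convex function with an exact oracle, any method for smooth convex minimization applies to it unchanged. We give the resulting bounds in \S\ref{sec:upper} and matching lower bounds in \S\ref{sec:lowerbound}. The Moreau envelope in the parameter is $L^\mu(\cdot,p)=\min_q L(\cdot,q)+|p-q|^2/(2\mu)$, with $L^0=L$.

\subsection{Accelerated Minimization of the Discretized Value}
\label{sec:upper}

\begin{corollary}
\label{co:upper}
Let Assumptions \ref{as:noise} and~\ref{as:convex} hold, let $\Delta$ be the diameter of~$\Pad$, and let $\eta\in\,]0,1]$. A deterministic method finds $p\in\Pad$ with $\Phi(p)\le\min_{\Pad}\Phi+\eta$ by solving at most
\[
C\,T\,(T/\eta)^{d/2}\Big(1+\kappa\sqrt{\log(2T/\eta)}\Big)
\]
one-stage problems, where
\begin{enumerate}
\item $\kappa=T\Delta\sqrt{\beta/\eta}$ if the costs are smooth as in Theorem~\ref{th:dp};
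\item $\kappa=T^2\Delta G/\eta$ if the costs are $G$-Lipschitz in~$p$. In this case the one-stage problems use their Moreau envelopes.
\end{enumerate}
\end{corollary}

\begin{proof}
\emph{1.} Take $\eps=c\eta/T$, so that $\Phi-\eta/2\le\widehat\Phi\le\Phi$. After $k$ gradient evaluations, the accelerated projected gradient method minimizes $\widehat\Phi$ on $\Pad$ up to $2\widehat\beta\Delta^2/(k+1)^2$ \cite[Theorem~10.34]{Be}. Each evaluation takes $CT\eps^{-d/2}$ one-stage problems. The claim follows from the bound on~$\widehat\beta$.

\emph{2.} Following \cite[\S3.3]{LF}, replace each cost $L$ by~$L^\mu$, here with $\mu=\eps/G^2$. Then $L^\mu$ belongs to $\Theta_{1/\mu}$ and $L-\eps/2\le L^\mu\le L$. Let $V_t^\mu$ be the value functions of the regularized problem, and run~\eqref{eq:scheme} on that problem. The induction leading to~\eqref{eq:sandwich} now gives
\[
V_t-CT\eps\le\bar F_t\le F_t\le V_t^\mu\le V_t .
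\]
So the error bound is unchanged, and Lemma~\ref{le:smooth} applies with $g=V_t^\mu(x,\cdot)$. We conclude as in item~1, with $\beta=(T+1)G^2/\eps$.
\end{proof}

\subsection{A Matching Lower Bound}
\label{sec:lowerbound}

Consider methods that know all the data except the costs. In one \emph{call}, a method chooses $t$, $p$, $\mu\ge0$ and convex functions $\chi,\varphi$. It receives a minimizer over $Y_t$ of $\chi(x)+\EE[L_t^\mu+\varphi\circ f_t]$, or over $X_T$ of $\chi+K^\mu(\cdot,p)$ if $t=T$. It also receives the values and subgradients of the regularized costs at that point. Any valid answer may be returned. This model includes pointwise evaluation and the methods of Corollary~\ref{co:upper}.

\begin{theorem}
\label{th:lower}
Let $\eta\le c$. For every deterministic method that guarantees accuracy~$\eta$, there are problems satisfying Assumptions \ref{as:noise} and~\ref{as:convex}, with $T\le C\log(1/\eta)$, two-valued noises and $\Pad$ a unit ball, on which it makes at least
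\begin{enumerate}
\item $c\,\eta^{-d/2-1/2}$ calls, with smooth costs and $\beta=1$;
\item $c\,\eta^{-d/2-1}$ calls, with Lipschitz costs and $G=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For an integer~$k$, let $\gamma=1/(4k)$ in case~1 and $\gamma=1$ in case~2, and set $\omega=\gamma/(2k)$. Take the largest $k$ such that $\omega>4\eta$. Then $\omega\le C\eta$, and $k$ is of order $\eta^{-1/2}$ in case~1 and $\eta^{-1}$ in case~2.

$\bullet$ First, we define the problem. There is no control, $L_t=0$, $x_0=0$ and $\bX_{t+1}=\bX_t+\bW_{t+1}$. The $T=md$ noises are uniform on $\{\pm2^{-j}e_l/\sqrt d\}$, for $j\in\ic{1,m}$ and $l\in\ic{1,d}$. The set $X_t$ is the convex hull of the reachable states. Thus $\bX_T$ is uniform on $N=2^{md}$ nodes $\xi_i\in\BB$. We take the largest $m$ for which the nodes are more than $2\sqrt{2\omega}$ apart, so that $N\ge c\,\eta^{-d/2}$.

Let $n=kN$. Orthonormal vectors $\nu_1,\dots,\nu_k\in\RR^n$ and sets $I_i\subset\ic{1,k}$ will be chosen below. Write $p_r=\langle\nu_r,p\rangle$ and $p_0=k^{-1/2}$. Let $\sigma$ be the distance to the convex set $\Sigma=\{p:p_0\ge p_1\ge\dots\ge p_k\ge0\}$, and define
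\begin{align*}
h_i(p)&=\frac1{2\sqrt k}\sum_{r\in I_i}|p_{r-1}-p_r|,\\
K(x,p)&=\frac{|x|^2}2+\max\Big\{\gamma\sigma(p),\ \max_i\Big[\gamma h_i(p)-\frac{|x-\xi_i|^2}2\Big]\Big\}.
\end{align*}
The function $K$ is a maximum of convex functions. It is $1$-Lipschitz in $x\in\BB$ and $\gamma$-Lipschitz in~$p$. The final cost is the envelope $K^1$ in case~1 and $K$ in case~2. As $(K^1)^\mu=K^{1+\mu}$, every informative call concerns an envelope of~$K$.

Each $h_i$ is $1$-Lipschitz and at most $1/(2k)$ on~$\Sigma$, so $\gamma h_i\le\gamma\sigma+\omega$. Hence node $i$ can be dropped from the formula for $K(x,\cdot)$ unless $|x-\xi_i|\le\sqrt{2\omega}$. We then say that $x$ \emph{touches}~$i$. A point touches at most one node.

$\bullet$ Second, we answer the calls. Suppose that there are at most $(k-1)N/2$ of them. Group them in rounds $r=1,\dots,k-1$ of at most $N/2$ calls, and let round $k$ consist of the output. In round~$r$, answer according to the function~$K_r$ defined like~$K$, but with $I_i\cap\ic{1,r-1}$ and $\Sigma_r=\{p:p_0\ge\dots\ge p_{r-1}\ge0\}$. After the round, choose $\nu_r$ orthogonal to the earlier $\nu_j$ and to all parameters queried or output so far. Put $r$ in $I_i$ unless a point returned in the round touches~$i$.

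These answers are valid for~$K$. Indeed, $K_r\le K$ everywhere. If $x$ is returned in round~$r$, then $K(x,\cdot)=K_r(x,\cdot)$ on the subspace $S_r=\{p:p_r=\dots=p_k=0\}$, because there the distances to $\Sigma$ and $\Sigma_r$ agree, and $r\notin I_i$ for the touched node. The queried $p$ lies in~$S_r$. So does its proximal point for $K_r(x,\cdot)$, which differs from $p$ only along $\nu_1,\dots,\nu_{r-1}$. Thus $K_r^\mu\le K^\mu$, with equality at $(x,p)$. The returned minimizer, value and subgradient are therefore valid for~$K^\mu$.

$\bullet$ Third, we bound the error of the output~$p$. It satisfies $p_k=0$, and each $r$ belongs to at least half of the sets~$I_i$. Hence $\frac1N\sum_ih_i(p)\ge1/(4k)$. At the unit vector $p^\star=k^{-1/2}\sum_r\nu_r$, the functions $\sigma$ and $h_i$ all vanish. So
\[
\EE K(\bX_T,p)-\EE K(\bX_T,p^\star)\ge\gamma/(4k)=\omega/2 .
\]
In case~1, passing to $K^1$ reduces this gap by at most $\gamma^2/2=\omega/4$. In both cases the error exceeds~$\eta$, so more than $(k-1)N/2$ calls are needed.
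\end{proof}

On these problems, Corollary~\ref{co:upper} and Theorem~\ref{th:lower} agree up to logarithmic factors. The lower bound does not apply to methods that sample the noise.

\section{Conclusion}

Convexity and differentiability of parametric value functions can be carried over exactly to the functions that an algorithm computes. Grids of states cannot do this accurately. Penalized cuts, averaged over sheared dyadic cells of slopes, do it with the optimal order of cuts, for a parameter of any dimension. Combined with the regularization of~\cite{LF}, they give the optimal accuracy exponents for deterministic minimization of a PMSOP.

The analysis assumes that one-stage problems are solved exactly, and its constants grow very quickly with~$d$. We have not tested the scheme numerically, and finding practical constants for small~$d$ remains open.

\end{document}
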